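# A complete identification criterion for simple Chain Event Graphs with planar unobserved regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Back Door Theorem for Chain Event Graphs (CEGs) gives a sufficient condition for the effect of a manipulation to be identified. We give a condition that is necessary and sufficient, whatever formula is allowed, for the following class of problems. The CEG is simple (uncoloured), its edge probabilities are positive, and each unit's passage along certain edges is recorded. The outcome is read from these edges. Any set of positions may be given new, known probabilities, provided that each unobserved region containing one of them is planar, in a left-to-right sense, with its recorded edges on the outside.

We prove that the effect is identified exactly when every fork and every face of the drawing that the manipulation *exposes* is *pinned*, a property defined by disjoint paths. The criterion can be checked in deterministic polynomial time. When it holds, a rational formula gives the effect at all positive parameter values, with no rank assumption. Without planarity the same problem is coNP-hard.

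*Keywords:* Causal manipulation; Chain Event Graph; Completeness; Identifiability; Planar network; Total positivity

## 1. Introduction

For a Causal Bayesian Network with unrestricted hidden variables, the graph tells us exactly which effects can be recovered from observational data [9,16]. The Chain Event Graph (CEG) [18] describes processes whose possible developments are too asymmetric to be drawn conveniently as such a network. Thwaites, Smith and Riccomagno [20] defined manipulations of a CEG and proved a Back Door Theorem for them (see also [15]), and Thwaites [19] gave more flexible criteria. These conditions are sufficient, so their failure leaves the question of identification open. The authors of [20] expected that some such questions could only be settled algebraically.

The difficulty is that an unobserved part of a CEG has a fixed, finite structure. Each position is a bottleneck at which a unit's past is forgotten, and bottlenecks impose rank constraints that can identify effects. The problem therefore resembles those with hidden variables of known cardinality [2] or with proxies [11,12], where results usually hold generically or under a rank assumption. For context-specific networks, non-identifiability is NP-hard, and a sound calculus is given in [21].

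Here we obtain a complete criterion for simple CEGs with positive probabilities and individually recorded edges. The outcome must be read from recorded edges, and each unobserved region containing a manipulated position must be planar in the sense of Definition 2. The rest of the graph may have any shape. There may be any number of manipulated positions, the manipulation may be stochastic, and nothing need be recorded at those positions. A typical application is a process that moves between neighbouring grades of severity and is inspected only occasionally. We know of no earlier complete graphical criterion for manipulations inside the unobserved parts of a CEG.

We use Postnikov's theory of planar networks [14] and a reconstruction theorem of Affolter, Glick, Pylyavskyy and Ramassamy [1], which builds on work of Muller and Speyer [13]. These results recover all the parameters of a network without redundancy, as [4] does for resistor networks. Our question is which effects survive when the parameters cannot be recovered. The sets of indistinguishable parameters of related maps are studied topologically in [5], and disjoint-path criteria for linear dynamical networks appear in [8].

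The main new step is Lemma 6: a polynomial in the edge probabilities is identified if it stays finite under a short list of degenerations, at most one for each fork and each face. The method of following poles through local moves is borrowed from the theory of cluster algebras [3,7].

Section 2 describes the model. Section 3 defines what a manipulation exposes, and Section 4 determines what the observations pin down. Section 5 combines the two. Proofs of the lemmas are collected in Appendix A.

## 2. Partially observed Chain Event Graphs

### 2.1. Definition

A *simple CEG* $C$ is a finite acyclic directed multigraph with a root $w_0$ and a sink $w_\infty$, in which every vertex lies on a root-to-sink path. The vertices other than the sink are *positions*. The edges leaving a position have positive probabilities summing to one. These probabilities, denoted collectively by $\theta$, are otherwise unconstrained. The probability of a path is the product of its edge probabilities.

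Some edges are *recorded*. The *record* of a unit is the sequence of recorded edges that it uses.

We add a recorded edge entering $w_0$, and assume that the edges entering $w_\infty$ are recorded. Unrecorded final edges can be sent to one new position with a single recorded edge to the sink, which reveals nothing new. In the same way, we can pool edges that have a common head and are recorded under a common label.

### 2.2. Regions and planarity

**Definition 1.** Cut each recorded edge in the middle. A *region* is a connected component of the result that contains a position. Its loose ends are its *terminals*: *entries* if they lead in and *exits* if they lead out. Its *transition matrix* $M$ gives the probability $M_{st}$ that a unit starting from entry $s$ next leaves by exit $t$.

The record is a Markov chain with these transition probabilities, and each recorded edge has positive probability. Knowing the law of the record is therefore the same as knowing $M$ for every region.

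When a region is drawn in a topological disc without crossings, it divides the disc into *faces*. A face is *inner* if it does not touch the rim. An *apex* of a face is a position at which the face lies between two outgoing edges.

**Definition 2.** A region is *planar* if it has a drawing in a disc, without crossings, such that:

1. the terminals lie on the rim and every edge runs from left to right;
2. any apex of a face lies to the left of all other positions on that face.

Condition 2 is automatic for a region drawn across a vertical strip, with entries on the left and exits on the right. All regions are planar if the whole CEG is drawn from left to right without crossings and no cycle of unrecorded edges encloses a recorded edge. This covers every such CEG observed at a collection of cuts.

We put $C$ in a normal form. Replace each position by a tree of *joins* (two edges in, one out) followed by a tree of *forks* (one edge in, two out). The new edges are unrecorded and respect any drawing. Positions with one edge in and one out are ignored. This only reparametrises the model. A fork $u$ has one parameter: its first and second edges have probabilities $\theta_u$ and $1-\theta_u$.

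Following an edge of a region through joins leads to a fork or an exit. The edges that lead to the same fork or exit form its *funnel*. An edge in the funnel of a fork $v$ *feeds* $v$ if it starts at a fork or an entry.

A fork is *void* if both its outgoing edges lie in one funnel. Such a fork has no influence on the record under any manipulation. In each planar region we repeatedly delete one edge of a void fork until none remains. This preserves planarity, by observation (D2) in Appendix A.

### 2.3. An example

**Example 2.1.** Patients are admitted in a mild or a severe state. In round $i=1,2$, a mild patient may deteriorate (fork $u_i$). A severe patient may then receive a treatment that restores the mild state (fork $v_i$). Finally, a mild patient recovers or becomes chronic, and a severe patient becomes chronic or dies. Only the state at admission and the final outcome are recorded. Fig. 1 shows the region between these observations.

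```
mild --> u1 ------------> o --> u2 ------------> o --> w1 ------> recovers
           \             /        \             /        \
            \           /          \           /          o ----> chronic
             \         /            \         /          /
severe -----> o --> v1 ------------> o --> v2 -------> w2 ------> dies
```

*Fig. 1. The region for Example 2.1. Edges run from left to right and joins are marked o.*

The region has six parameters and $M$ has only four free entries. Nobody knows which patients deteriorated or which were treated. We shall see that some treatment policies nevertheless have identified effects.

## 3. Manipulating a partially observed Chain Event Graph

### 3.1. Principles

A *manipulation* gives known probabilities, possibly zero, to the edges leaving a set of positions, and leaves the other probabilities unchanged [20]. In the normal form, all forks arising from a manipulated position are manipulated. Let $\hat C$ be the part of $C$ that is then used with positive probability.

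Attach a number $y_e$ to each recorded edge, and let $Y$ be the sum of these numbers along a unit's path. For example, $Y$ could be the indicator of a set of final edges. The *effect* is the mean $F(\theta)$ of $Y$ in the manipulated system. It is a polynomial in the parameters.

**Definition 3.** A function of $\theta$ is *identified* if it takes equal values at any two positive parameter vectors giving the same law of the record.

### 3.2. Exposed forks and faces

For an edge $e$, let $V(e)$ be the expected sum of the numbers on $e$ and later edges, for a unit that takes $e$ in the manipulated system. An unmanipulated fork is *decisive* if it lies in $\hat C$ and its two outgoing edges have different polynomials $V$.

An inner face of a planar region is bounded by two directed paths from its apex to a join. At every other fork on these paths, one outgoing edge follows the face and one leaves it.

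**Definition 4.** In a planar region:

1. a fork is *exposed* if it is decisive and is fed by an edge of $\hat C$ that starts at a manipulated fork;
2. an inner face is *exposed* if its apex is decisive even after every other unmanipulated fork on the face is forced to follow the face.

An exposed fork receives units directly from the manipulation, so we need to know what happens after it. An exposed face separates two routes that the manipulation prevents from being interchangeable, so we need to know how units divide between them.

**Lemma 1.** *If the assigned probabilities and the $y_e$ are rational, the exposed forks and faces can be found in polynomial time.*

*Suppose also that every assigned probability is $0$ or $1$, and that $Y$ is given by numbers on the final edges alone. Then an unmanipulated fork is decisive exactly when two paths of $\hat C$ leave it by different edges, share no later position, and end with different values of $Y$.*

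## 4. Identifying the unobserved parts of a region

### 4.1. Networks

We need a class of graphs that is closed under some local changes. A *network* is an acyclic graph of forks and joins drawn without crossings in a disc, with its terminals on the rim. Every edge must lie on a path from an entry to an exit, and every inner face must have exactly one apex. A planar region in normal form is a network without void forks.

Suppose there are $k$ exits. For a position or terminal $v$, let $a_v\in\mathbb R^k$ be the distribution of the exit reached from $v$. Entries give the rows of $M$ and exits give the unit vectors.

For a set $A$ of positions and terminals, let $r(A)$ be the largest number of vertex-disjoint directed paths from $A$ to the exits. An exit counts as a path of length zero. Then

$$r(A)=\max_\theta\ \dim\operatorname{span}\{a_v:v\in A\}. \tag{4.1}$$

Indeed, Menger's theorem gives a separating set of size $r(A)$, whose vectors span all those from $A$. Conversely, probabilities close to one along disjoint paths give $r(A)$ independent vectors.

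We use two moves, together with their mirror images.

*Flip.* Two adjacent joins, or two adjacent forks, form a tree with four loose edges. Replace it by the other planar tree on those edges. For forks, let $x,y,z$ be the probabilities of leaving by the three outgoing edges, in order, so that $x+y+z=1$. The parameters of the earlier and later fork are

$$(\alpha,\beta)=\Big(x,\ \frac{y}{y+z}\Big)\ \text{ before},\qquad (\alpha',\beta')=\Big(x+y,\ \frac{x}{x+y}\Big)\ \text{ after}. \tag{4.2}$$

*Square move.* Consider an inner face with four positions, alternately forks and joins. Since it has one apex, it has the form of one round in Fig. 1. Replace it by its mirror image, in which the two tracks exchange roles. Let $p$ be the probability of passing from the first input to the second output, and $q$ that of passing from the second input to the first output. The probabilities of the two diagonal edges are

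$$(\gamma,q)\ \text{ before},\qquad(\delta,p)\ \text{ after},\qquad p=\gamma(1-q),\quad q=\delta(1-p). \tag{4.3}$$

Both moves turn networks into networks and preserve $M$. A network is *reduced* if no sequence of moves creates a face with two edges.

An *arc* is a set of consecutive terminals on the rim. For a terminal $j$, go once round the rim starting at $j$, and keep each terminal that increases the value of $r$ on the set kept so far. Then discard $j$. Call the resulting set of $k-1$ terminals $B_j$, and put $H_j=\operatorname{span}\{a_b:b\in B_j\}$.

We quote two results.

**Theorem A** (Postnikov [14, Sections 12, 16 and 17]; see also [6,13]).

1. *For a set $A$ of terminals of a network, the dimension in (4.1) equals $r(A)$ at every positive $\theta$. For given entries and exits, the set of matrices $M$ obtained from positive parameters depends only on the values of $r$ on arcs.*
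2. *For a reduced network, $\theta\mapsto M$ is injective on positive parameters. Its inverse is rational and has no pole on the image.*

**Theorem B** (the reconstruction map of [1], using [13]). *For each position $v$ of a reduced network there is a set $S_v$ of terminals such that, at every positive $\theta$, the space $\bigcap_{j\in S_v}H_j$ is the line through $a_v$.*

In those sources, forks and joins are the two colours of a *plabic graph*, and positive edge weights are taken up to rescaling at internal vertices. Rescaling backwards from the exits makes the outgoing weights at each position sum to one. Our parameters are thus the weight classes for which the rows of $M$ sum to one. The sources also allow edges between vertices of one colour to be contracted. This gives the same notion of reduced, because any two planar trivalent trees with the same leaves are connected by flips. In the terms of [1], the funnels carry the vectors and the forks carry the relations.

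**Lemma 2.** *For a network without void forks there is a change of coordinates*

$$\theta\longleftrightarrow(\theta^\circ,\tau)\in(0,1)^m\times(0,1)^d,$$

*rational and without poles in both directions, such that $M$ and $\theta^\circ$ determine each other. The network is reduced if $d=0$. For a polynomial $P(\theta)$, the following are equivalent: $P$ is identified; $P$ does not depend on $\tau$; $P$ is a rational function of $M$.*

*If $P$ is identified, $\theta$ is positive and $M(\theta')=M(\theta)$, then $P(\theta')=P(\theta)$, even if some edges have probability zero under $\theta'$.*

### 4.2. Pinned forks and faces

To *prune* a fork is to delete one of its two outgoing edges. Positions that become unreachable are kept.

**Definition 5.** A *skeleton* of a network $G$ is obtained by pruning forks for as long as this is possible without changing $r$ on any arc. A fork $v$ of $G$ is *pinned* if, for every set $A$ of terminals, $r(A\cup\{v\})$ is the same in $G$ and in the skeleton.

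**Lemma 3.** *In a network without void forks, the following are equivalent for a fork $v$ and any skeleton:*

1. *$a_v$ is identified;*
2. *$v$ is pinned;*
3. *$r(B_j\cup\{v\})$ is the same in the network and in the skeleton for every terminal $j$.*

*The parameters of the skeleton can be recovered from $M$ by polynomially many rational operations.*

So the choice of skeleton does not matter, and polynomially many maximum-flow computations find all pinned forks.

For faces, consider a unit starting from entry $s$. The probabilities that it uses the various edges form a flow. Fix a face on the rim, and let $\psi_f(s)$ be the net flow across a curve from that face to the face $f$. By conservation this does not depend on the curve. In Fig. 1, measured from the top, $\psi_f(s)$ is the probability of passing above $f$.

Let $u$ be the apex of $f$, and let $f_1,f_2$ be the faces on the other sides of its first and second edges. Then

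$$\psi_f=(1-\theta_u)\psi_{f_1}+\theta_u\psi_{f_2}. \tag{4.4}$$

This is the equation of a fork in a process that moves between faces, a planar form of Siegmund duality [17].

**Definition 6.** Let $G$ be a planar region. Its *dual* $G^*$ has a fork $u^*$ at the location of each fork $u$. The incoming edge of $u^*$ lies in $f$. Its outgoing edges lie in $f_1$ and $f_2$, with the probabilities in (4.4).

Within each face of $G$, a tree of joins collects the dual edges that enter it. The tree leads to the dual of the apex if the face has one, and otherwise to an exit on the rim. A rim face with an apex also has an entry leading into its tree. Faces with no fork contribute nothing.

An inner face of $G$ with apex $u$ is *pinned* if $u^*$ is pinned in $G^*$.

**Lemma 4.** *The dual is a network without void forks. An inner face $f$ is pinned exactly when $\psi_f(s)$ is identified for every entry $s$.*

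## 5. A complete identification theorem

**Theorem 1.** *Let $C$ be a simple CEG with recorded edges, and let a manipulation and an outcome $Y$ be given as in Section 3.1. Suppose that every region containing a manipulated position is planar, and put $C$ in normal form. The following are equivalent:*

1. *the effect is identified;*
2. *the effect is identified when $\theta$ is restricted to some non-empty open set;*
3. *in those regions, every exposed fork and every exposed face is pinned.*

*Given the drawings and rational input data, condition 3 can be decided in deterministic polynomial time.*

*If it holds, then at every positive $\theta$ the effect can be computed from the transition matrices by polynomially many rational operations. If it fails, then for almost every $\theta$ the effects compatible with the law of the record fill an interval of positive length.*

The proof lets the parameters leave the unit interval and examines where the effect becomes infinite.

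**Definition 7.** A network without void forks has the following *tests*. Each chooses one coordinate at every fork and gives it a weight.

1. For a fork $v$ not fed by an entry, the test $\nu_v$ gives weight $-1$ to $\theta_v$. It gives weight $1$ to the probability of each edge feeding $v$.
2. For an inner face $f$ with apex $u$, the test $\nu_f$ gives weight $-1$ to $\theta_u$. At each other fork on $f$, it gives weight $1$ to the probability of the edge leaving $f$.

All other parameters have weight zero. For a polynomial $P$, the value $\nu(P)$ is the least weight of a monomial of $P$ in these coordinates. We say that $P$ has a *pole* at $\nu$ if $\nu(P)<0$. A vector has a pole if one of its coordinates does.

Each test is a valuation. In particular, $\nu(PQ)=\nu(P)+\nu(Q)$.

**Lemma 5.** *In a planar region in normal form:*

1. *$M$ has no pole at any test;*
2. *for each test $\nu_v$, the vector $a_v$ has a pole at $\nu_v$ and at no other test;*
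3. *for each test $\nu_f$, the vector $\psi_f$ has a pole at $\nu_f$ and at no other test;*
4. *$F$ has a pole at a test exactly when the corresponding fork or face is exposed.*

**Lemma 6.** *In a network without void forks, a polynomial with no pole at any test is identified.*

**Proof of Theorem 1.** Fix a planar region. Call a test $\nu$ *visible* if $\nu(Q(M))>0$ for some polynomial $Q$ such that $Q(M)$ is not identically zero. We claim that

$$\text{a polynomial }P\text{ is identified}\iff\text{every pole of }P\text{ is at a visible test}. \tag{5.1}$$

If $P$ is identified, Lemma 2 gives $P=Q_1(M)/Q_2(M)$. At a pole $\nu$ of $P$, Lemma 5(1) gives $\nu(Q_2(M))>\nu(Q_1(M))\ge0$, so $\nu$ is visible.

Conversely, suppose all poles of $P$ are visible. Multiply $P$ by a high power of a suitable $Q(M)$ for each pole. By Lemma 5(1) this creates no new poles. The product is identified by Lemma 6. Hence $P$ is a rational function of $M$, and is identified by Lemma 2. This proves (5.1).

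Apply (5.1) to $a_v$ and $\psi_f$. By Lemmas 3, 4 and 5, a test is visible exactly when its fork or face is pinned. A fork fed by an entry has no test, but it is always pinned, because its vector is a row of $M$.

Now consider $F$. It depends on a region with no manipulated position only through that region's transition matrix. Different regions have separate parameters. So $F$ is identified exactly when it is independent of the coordinates $\tau$ of each region containing a manipulated position.

For one such region, expand $F$ in the parameters of the other regions. The coefficients are polynomials in the parameters of the chosen region. Then $F$ is independent of its $\tau$ exactly when every coefficient is, and $F$ has a pole exactly when some coefficient does. By (5.1) and Lemma 5(4), conditions 1 and 3 are equivalent.

Condition 1 implies condition 2. If condition 1 fails, some derivative of $F$ with respect to a coordinate $\tau$ is a non-zero rational function. It is non-zero almost everywhere, so condition 2 fails. The coordinates $\tau$ range over a cube, so at almost every $\theta$ the compatible effects form an interval of positive length.

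The running time follows from Lemmas 1, 3 and 4. To compute an identified effect, recover the parameters of a skeleton of each region containing a manipulated position. Give the pruned edges probability zero in the original graph, apply the manipulation, and evaluate $F$, using the transition matrices of the other regions. The last assertion of Lemma 2, applied to one region at a time, shows that the result is the true effect. □

**Example 5.1.** In Example 2.1, let $Y$ indicate recovery. Number the entries and the exits from the top of Fig. 1.

*Treat every severe patient in round 2.* Only $w_1$ is exposed. Let $b_i$ be the probability of reaching $w_1$ from entry $i$. Let $\rho$ be the probability of recovery from $w_1$, and $\sigma$ that of death from $w_2$. Then $M_{i1}=b_i\rho$ and $M_{i3}=(1-b_i)\sigma$, so

$$F=\rho=\frac{M_{11}M_{23}-M_{13}M_{21}}{M_{23}-M_{13}}.$$

The denominator is $\sigma(b_1-b_2)$. It is positive because the transition matrix of each round has positive determinant. Thus $w_1$ is pinned. Here the drawing supplies the rank condition that a proxy argument would have to assume.

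*Treat every severe patient in round 1, leaving round 2 unchanged.* Now $u_2$ is exposed. Deleting the two diagonal edges of round 2 gives a skeleton. The value of $r$ on $\{u_2,\text{recovers},\text{chronic}\}$ falls from $3$ to $2$. So $u_2$ is not pinned, and no formula identifies the effect.

*Withhold treatment in round 2.* No fork is exposed, but the face with apex $u_2$ is. The flow above this face from the severe entry is $b_2$ in the skeleton just described. It is zero in the skeleton obtained by deleting the diagonals of round 1. By Lemmas 2 and 4 the face is not pinned, so this effect is not identified either.

Some restriction on the shape of the regions is needed for an efficient criterion, unless P = NP. The reduction below is in the style of the sign-solvability results of [10].

**Theorem 2.** *For simple CEGs with recorded edges and no planarity assumption, deciding whether an effect is identified is coNP-hard. This holds even for manipulations that force every unit to one position.*

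**Proof.** Given a 3-CNF formula, form a matrix pattern with a column for each literal and one further column $*$. There is a row with support $\{x,\neg x\}$ for each variable $x$. There is also a row for each clause, supported on its literals and on $*$.

The root has a recorded edge to a position for each row. Row $i$ has unrecorded edges, with probabilities $A_{ij}$, to positions for the columns in its support. Column $j$ has a recorded edge to the sink, with probability $c_j$. Its other edge is unrecorded and leads to a common position, which has one recorded edge to the sink.

Force every unit to column $*$, and let $Y$ indicate that column's recorded edge. The effect is $c_*$.

Apart from the root probabilities, the data amount to the matrix $N_{ij}=A_{ij}c_j$. The compatible parameters correspond to the solutions of $N\xi=\mathbf 1$ with all $\xi_j>1$, by $\xi_j=1/c_j$. So identification fails exactly when some admissible $A$ has a null vector whose $*$ coordinate is non-zero.

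A given vector is annihilated by some admissible $A$ exactly when, on the support of each row, it is zero or takes both signs. Normalise its $*$ coordinate to be negative. Then every clause contains a positive literal, and no two complementary literals are positive, so the formula is satisfiable. Conversely, a satisfying assignment gives such a vector: put $1$ on the true literals and $-1$ elsewhere.

The effect is therefore identified exactly when the formula is unsatisfiable. □

## 6. Discussion

Under the assumptions of Theorem 1, identification separates into two questions. The manipulation and the outcome determine what is exposed. The pattern of observation determines what is pinned, and this can be computed once for all manipulations. Unidentified contributions from different exposed forks and faces can never cancel. Nor is there any gap between local, generic and global identification.

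The theorem does not contain the Back Door Theorem of [20], which allows colours and allows one observed event to combine positions with different futures. Colours would tie together parameters that our tests vary separately. We have also left open regions with a recorded edge inside an unrecorded cycle, and regions with a bounded number of crossings.

## Appendix A. Proofs

We use two observations about drawings of networks.

**(D1)** A closed curve inside the disc has signed crossing number zero with every path from an entry to an exit. So if a curve crosses at least one edge, and crosses all of them in the same direction, its ends lie in different faces. In particular, no edge has the same face on both sides. An inner face is therefore bounded by a cycle, made of two directed paths from its apex.

**(D2)** A void fork is the apex of an inner face on which there is no other fork. Its two branches run through joins until they meet, forming a cycle. The only edge directed away from this cycle starts at the meeting point. It cannot point inside, since it could then reach an exit only by returning to the cycle, contradicting acyclicity. So no edge enters the interior, and the interior is empty.

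**Proof of Lemma 1.** Work backwards from the sink. Write each $V(e)$ as a linear combination of $1$ and the polynomials

$$V_u=\theta_uV(e_1)+(1-\theta_u)V(e_2),$$

where $u$ ranges over the unmanipulated forks whose outgoing edges $e_1,e_2$ satisfy $V(e_1)\ne V(e_2)$. Joins, manipulated forks and the remaining forks only form known linear combinations of earlier expressions.

These polynomials are linearly independent, because $V_u$ involves $\theta_u$ and those constructed before it do not. So equality is decided by comparing coefficients. The product of the input denominators is a common denominator for the coefficients, which therefore have polynomial length. Repeat the calculation for each inner face.

For the second assertion, replace the sink by one vertex for each value of $Y$. If the two paths exist, putting probability one along them shows that $V(e_1)\neq V(e_2)$. Otherwise Menger's theorem gives a vertex lying on all paths from both edges, and then $V(e_1)=V(e_2)$. □

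**Proof of Lemma 2.** The moves are rational changes of positive coordinates without poles. Both sides of (4.2) parametrise the open triangle $x+y+z=1$ with $x,y,z>0$. Both sides of (4.3) parametrise $p,q>0$, $p+q<1$.

If the network is not reduced, some sequence of moves creates a void fork. Stop at the first one. A flip of joins does not change which edges feed a fork or exit. A square move cannot create a void fork: the earlier fork of a square is never void, the later one is void exactly when the two outputs share a funnel, and no outside fork changes its status. So the last move is a flip of forks. Up to reflection, the edges $x$ and $y$ of (4.2) share a funnel.

Prune the new void fork, and set aside its parameter $x/(x+y)$ as a coordinate of $\tau$. Call this flip and pruning a *reduction*. It replaces two forks by one with probabilities $1-z$ and $z$, and it preserves $M$. By (D2), the result is a network. It has no void fork, because $y$ and $z$ lay in different funnels.

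Repeating this process gives a reduced network. Let $\theta^\circ$ be its parameters. By Theorem A(2), $\theta^\circ$ is a rational function of $M$ without poles on the image.

Thus $P$ is identified exactly when it is independent of $\tau$, and it is then a rational function of $M$ without poles on the image. Conversely, a polynomial that is a rational function of $M$ is independent of $\tau$ on a dense set, and hence everywhere.

For the last assertion, write $P\,Q_2(M)=Q_1(M)$ with $Q_2$ non-zero at the given matrix. This is a polynomial identity in the parameters, so it also holds at $\theta'$. □

**Proof of Lemma 3.** Let $G_0$ be the part of the skeleton reachable from the entries. It contains every exit $t$, since $r$ is preserved on the arc of all terminals other than $t$.

By minimality, every unreachable fork has been pruned and no void fork remains. The unreachable positions therefore form trees leading into $G_0$, and each has the same vector as a position of $G_0$.

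Pruning a fork merges two faces and destroys the apex of one of them. Removing the unreachable trees merges no faces. So every inner face of $G_0$ has one apex, and $G_0$ is a network. By Theorem A(1), it has the same set of transition matrices as $G$.

We show that $G_0$ is reduced. Otherwise $d>0$ in Lemma 2. Fix $\theta^\circ$ and let a coordinate of $\tau$ tend to zero. A subsequence of the corresponding parameter vectors converges to a boundary point of the closed cube, with the same $M$. Prune the edges that have probability zero there. By Theorem A(1) and (4.1), this preserves $r$ on arcs, contradicting minimality.

(1 ⇒ 2) By the last assertion of Lemma 2, the network and the skeleton give the same set of pairs $(M,a_v)$. Now apply (4.1) to both.

(2 ⇒ 3) This is immediate.

(3 ⇒ 1) Take $S_v$ from Theorem B for $G_0$. For $j\in S_v$ we have $r(B_j\cup\{v\})=k-1$ in the skeleton, and hence in $G$. By (4.1) and Theorem A(1), $a_v\in H_j$ at every positive parameter vector of $G$. The spaces $H_j$ depend only on $M$, and their intersection over $S_v$ is a line. So $a_v$ is the unique point of that line whose coordinates sum to one.

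Finally, in the skeleton we find each $a_v$ by intersecting all $H_j$ for which $r(B_j\cup\{v\})=k-1$. At a fork $u$ with children $v_1,v_2$, we solve $a_u=\theta_ua_{v_1}+(1-\theta_u)a_{v_2}$. Here $a_{v_1}\ne a_{v_2}$, since otherwise changing $\theta_u$ would not change $M$. □

**Proof of Lemma 4.** A dual path from $u^*$ next meets the dual of the apex of a face beside $u$. By Definition 2, that apex lies to the left of $u$. So $G^*$ is acyclic.

Every inner face of $G$ has a fork other than its apex, since the apex is not void. We can therefore trace dual edges backwards until we reach an entry. So every dual edge lies on a path from an entry to an exit. No dual fork is void, since $f_1\ne f_2$ by (D1).

The dual tree in a face of $G$ divides that face into sectors. Each sector borders a stretch of $G$ with no fork in its interior, and such a stretch lies in one funnel. Hence each face of $G^*$ contains just one funnel of $G$. The fork $u^*$ is an apex of the face containing the funnel of $u$. So each face has at most one apex, and $G^*$ is a network.

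Consider all real functions $\psi$ on the faces of $G$ that satisfy (4.4). Let $W$ be the space of their restrictions to the rim faces. We describe these functions in two ways.

First, their differences across edges are the signed flows that divide in the proportions $\theta$ at forks. Such a flow is determined by arbitrary inflows at the entries. So $W$ and $M$ determine each other. The value at $f$ is a linear function on $W$, specified by the numbers $\psi_f(s)$.

Second, their values can be chosen freely on the faces with no apex, and (4.4) determines the rest. So $W$ and the transition matrix $M^*$ of the dual determine each other. The same linear function is now specified by the exit distribution of $u^*$, where $u$ is the apex of $f$.

Thus $M$ determines all the $\psi_f(s)$ exactly when $M^*$ determines that exit distribution. Apply Lemma 3 to $G^*$. □

**Proof of Lemma 5.** Consider the flow generated by a unit starting at an entry or a fork.

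Under $\nu_v$, suppose the unit does not start at $v$. Every path to $v$ uses an edge of weight $1$, which offsets the weight of $\theta_v$. So no edge flow has a pole.

Under $\nu_f$, let $c$ be $\theta_u$ times the probability of reaching the apex $u$. Up to terms without poles, the flow is $c$ along one side of $f$, $-c$ along the other side, and zero elsewhere. This follows by induction in topological order. An edge leaving the face at a fork has weight $1$, so its flow has no pole. At the join where the two sides meet, $c$ and $-c$ cancel.

Hence no exit flow has a pole, except possibly for a unit starting at $v$ under $\nu_v$. This proves part 1 and the absence of other poles in part 2.

Under $\nu_f$, the part of the flow with a pole is a circulation round $f$. It changes $\psi$ on $f$ alone. Also $\nu_f(c)=-1$ for any entry from which $u$ is reachable. This proves part 3.

To finish part 2, we show that $a_v$ depends on $\theta_v$, by induction backwards from the exits. The outgoing edges of $v$ lie in different funnels. If both lead to exits, their vectors differ. Otherwise one of them leads to a fork that cannot be reached from the other. Its vector depends on that fork's parameter and the other vector does not, so again they differ.

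For part 4, let $u$ be the fork whose parameter has weight $-1$. If $u$ is manipulated, $F$ does not involve $\theta_u$ and has no pole. Otherwise

$$F=F_0+\theta_u\,h\,\big(V(e_1)-V(e_2)\big),$$

where $h$ is the manipulated probability of reaching $u$, and none of $F_0,h,V(e_1),V(e_2)$ involves $\theta_u$. So $F$ has a pole exactly when $h\,(V(e_1)-V(e_2))$ remains non-zero after the coordinates of weight $1$ are set to zero.

For a fork test, these coordinates precede $u$ and affect only $h$. It remains non-zero exactly when a manipulated edge of $\hat C$ feeds $u$. For a face test, they follow $u$, and setting them to zero forces the other unmanipulated forks on the face to follow it. These are the two cases of Definition 4. □

**Proof of Lemma 6.** Call a polynomial *tame* if it has no pole at any test. We show that a tame polynomial remains a tame polynomial under each move and reduction in the proof of Lemma 2. It is then a polynomial in $\theta^\circ$, and so is identified.

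We use a simple rule for changing coordinates. Suppose that a test assigns certain values to new rational coordinates, and that their lowest-weight parts are algebraically independent. Then no cancellation can occur among the lowest-weight monomials of a polynomial in the new coordinates. So the test can be computed in those coordinates, with those values as weights.

In each row of the tables below, substitution in (4.2) or (4.3) shows that the two lowest-weight parts are independent. An entry such as $(x,z):(-1,0)$ lists two coordinates and their weights. Coordinates and weights at forks outside the move do not change.

*Flip of joins.* Neither the parameters nor the tests change.

*Flip of forks, creating no void fork.* Before the flip, the test of the later fork is $(1-\alpha,\beta):(1,-1)$. A polynomial has no pole there exactly when it uses only monomials $(1-\alpha)^i\beta^j$ with $i\ge j$. This says that it is a polynomial in $x,y$ and the outside parameters. By symmetry, it is then a polynomial after the flip, with no pole at the test of the new later fork.

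The other tests that involve the two forks agree before and after the flip. Up to reflection, they are as follows.

| Test | Before | After | Common form |
|---|---|---|---|
| earlier fork | $(\alpha,\beta):(-1,0)$ | $(\alpha',\beta'):(-1,0)$ | $(x,y):(-1,-1)$ |
| fork fed by $x$ | $(\alpha,\beta):(1,0)$ | $(\alpha',\beta'):(0,1)$ | $(x,y):(1,0)$ |
| fork fed by $y$ | $(\alpha,\beta):(0,1)$ | $(\alpha',1-\beta'):(0,1)$ | $(x,y):(0,1)$ |
| fork fed by $x$ and $z$ | $(\alpha,1-\beta):(1,1)$ | $(1-\alpha',\beta'):(1,1)$ | $(x,z):(1,1)$ |
| face on the outer side of $x$ | $(1-\alpha,\beta):(1,0)$ | $(1-\alpha',1-\beta'):(1,1)$ | $(y,z):(1,1)$ |
| face between $x$ and $y$ | $(\alpha,1-\beta):(-1,1)$ | $(\alpha',\beta'):(0,-1)$ | $(x,z):(-1,0)$ |

The four surrounding faces are distinct by (D1), so there are no further cases. Each listed test exists before the flip exactly when it exists afterwards. Tameness is preserved.

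*Square move.* The test of the square itself is $(\gamma,1-q):(-1,1)$. A polynomial has no pole there exactly when it uses only monomials $\gamma^i(1-q)^j$ with $j\ge i$. This says that it is a polynomial in $p,q$ and the outside parameters. By symmetry, it is then a polynomial after the move, with no pole at the new square.

Up to reflection, the other relevant tests are as follows.

| Test | Before | After | Common form |
|---|---|---|---|
| first fork reached from input 1 | $(\gamma,q):(-1,0)$ | $(\delta,p):(1,-1)$ | $(p,q):(-1,0)$ |
| first fork reached from output 1 | $(1-\gamma,q):(1,1)$ | $(\delta,1-p):(0,1)$ | $(1-p,q):(1,1)$ |
| face along input 1 and output 1 | $(\gamma,q):(1,0)$ | $(\delta,p):(0,1)$ | $(p,q):(1,0)$ |
| face between the inputs | $(1-\gamma,q):(1,0)$ | $(1-\delta,p):(1,0)$ | $(1-p-q,q):(1,0)$ |
| face between the outputs | $(\gamma,q):(0,-1)$ | $(\delta,p):(0,-1)$ | $(p,q):(-1,-1)$ |

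No fork is fed through both outputs, since there is no void fork. By (D1), the only surrounding faces that could coincide are those between the inputs and between the outputs. They cannot be the same inner face, because its final join would precede its apex. So the list is exhaustive. Again each test exists before the move exactly when it exists afterwards, and tameness is preserved.

*Reduction.* Here the edges $x$ and $y$ share a funnel. As in the flip case, a tame polynomial $P$ is a polynomial in $x,z$ and the outside parameters.

Apply (D2) after the flip. It shows that, before the flip, the face between $x$ and $y$ is inner and has no forks except the two being flipped. Its test is therefore $(x,z):(-1,0)$, with every outside parameter of weight zero. Since $P$ has no pole at this test, it does not involve $x$. So $P$ is a polynomial in the parameters of the smaller network.

It remains to check that each test of the smaller network is the restriction of an old test. Tests that do not involve the two forks are unchanged. The others restrict as follows.

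- The tests of the earlier fork and of the face between $y$ and $z$ give $z$ weight $-1$.
- The tests of a fork fed by $z$ and of the face on the outer side of $x$ give $z$ weight $1$.
- The tests of a fork fed by both $x$ and $y$, and of the face on the outer side of $z$, have $(x,y):(1,1)$. They give $1-z$ weight $1$.

These are exactly the weights that Definition 7 assigns at the single remaining fork. The face that disappears has no outside fork on it, so no outside weight changes. Hence $P$ is tame on the smaller network. □
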